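\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{remark}{Remark}
\newcommand{\Rk}{\mathcal R_\kappa}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Impact of Imperfect Vaccines and Vaccine Hesitancy on Epidemic Eradication}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vaccination campaigns are limited both by the people who decline a vaccine and by the infections that it fails to prevent. Leung, Gibbs, and Par\'e modeled the first limitation by a vaccine confidence $\kappa$, and found the exact condition for global stability of the disease-free equilibrium when the vaccine is perfect. We extend their theorem, for one well-mixed population, to vaccines that leak and wane. The vaccinated reproduction number $\Rk$ then no longer decides eradication. We prove that the disease-free equilibrium is globally asymptotically stable if and only if there is no endemic equilibrium, and we make this condition explicit. We also prove that every trajectory converges to an equilibrium if $\Rk\le1$, or if there is no hesitancy. With hesitancy, convergence can fail at any prescribed value $\Rk>1$. Finally, for the vaccination model of Arino, McCluskey, and van den Driessche, with positive rates of vaccination and of natural immunity loss and a vaccine of nonzero efficacy, we prove that every trajectory converges, without the parameter inequalities imposed in their 2003 theorem.
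\end{abstract}

\section{Introduction}

Immunization has been a subject of mathematical epidemiology since Bernoulli argued for inoculation against smallpox \cite{DH}. In the compartmental models descended from the work of Kermack and McKendrick \cite{KM}, the question of eradication is usually answered by a threshold: the disease disappears exactly when a reproduction number is at most one.

Leung, Gibbs, and Par\'e \cite{LGP} brought vaccine hesitancy into this framework. In their SIRS-V$_\kappa$ model, a confidence level $\kappa$ caps the vaccinated fraction. Their main theorem states that the disease-free equilibrium (DFE) is globally asymptotically stable (GAS) if and only if $(1-\kappa)\beta/\gamma\le1$. The vaccine in \cite{LGP} is perfect and permanent, so the vaccinated fraction is monotone in time and the limiting dynamics are planar. A later networked model with opinions allows vaccine protection to be lost, and comes with local stability conditions \cite{LLSP}.

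Real vaccines also permit breakthrough infections. These can cause a backward bifurcation, in which endemic equilibria exist below the usual threshold. The phenomenon is well understood in models that reduce to the plane \cite{KV,Brauer,KR}. With temporary natural immunity the system is three-dimensional, and the absence of an endemic equilibrium does not by itself exclude recurrent outbreaks. The closest earlier result is due to Arino, McCluskey, and van den Driessche \cite{AMV}. For a constant vaccination rate, they used compound matrices to show that every trajectory converges to an equilibrium, provided that the rates satisfy additional inequalities. Their model remains in use \cite{Abd}, and global stability for a metapopulation relative of it is listed as open in \cite{AV}. We know of no work that removes these inequalities, or that determines global stability for a leaky vaccine under a confidence level.

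This paper treats a single population and a vaccine of nonzero efficacy that may leak and wane. Theorem~\ref{thm:gas} gives the necessary and sufficient condition for the DFE to be GAS, and contains the theorem of \cite{LGP}. Theorem~\ref{thm:sub} shows that all trajectories converge when $\Rk\le1$, even if endemic equilibria are present. Theorem~\ref{thm:const} proves convergence at every reproduction number when the vaccination rate is a positive constant, and removes the inequalities of \cite{AMV}. Proposition~\ref{prop:osc} shows that, under hesitancy, the bound $\Rk\le1$ cannot be raised.

Our Lyapunov functions use three classical ingredients: Volterra functions with a shifted susceptible variable \cite{KW}, a quadratic term in the recovered class \cite{OR}, and the energy with a cross term used for third-order equations \cite{Barb}. Lemmas~\ref{lem:area} and~\ref{lem:two} are the additional tools that let us combine them.

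\section{SIRS-V$_\kappa$ Model with an Imperfect Vaccine}

Let $S,I,R,V$ be the susceptible, infected, recovered, and vaccinated fractions of the population. We study
\begin{subequations}\label{eq:model}
\begin{align}
\dot S&=-\beta SI-\rho(1-V/\kappa)S+\omega R+\theta V\\
\dot I&=\beta(S+\sigma V)I-\gamma I\\
\dot R&=\gamma I-\omega R-\rho(1-V/\kappa)R\\
\dot V&=\rho(1-V/\kappa)(S+R)-\theta V-\sigma\beta VI,
\end{align}
\end{subequations}
where
\begin{itemize}
\item $\beta$, $\gamma$, and $\rho$ are the transmission, recovery, and roll-out rates,
\item $\omega$ and $\theta$ are the rates at which natural and vaccine immunity are lost,
\item $\kappa$ is the vaccine confidence, with $\kappa=\infty$ meaning no hesitancy,
\item $\sigma$ is the relative susceptibility of the vaccinated, and $\eps:=1-\sigma$ is the efficacy.
\end{itemize}
The model of \cite{LGP} is the case $\sigma=\theta=0$.

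In the absence of hesitancy we also allow births and deaths at rate $\mu$, with a fraction $\alpha$ of newborns vaccinated:
\begin{subequations}\label{eq:const}
\begin{align}
\dot S&=(1-\alpha)\mu-\beta SI-(\rho+\mu)S+\omega R+\theta V\\
\dot I&=\beta(S+\sigma V)I-(\gamma+\mu)I\\
\dot R&=\gamma I-(\omega+\eta\rho+\mu)R\\
\dot V&=\alpha\mu+\rho(S+\eta R)-(\theta+\mu)V-\sigma\beta VI.
\end{align}
\end{subequations}
For $\eta=1$ and $\mu=0$ this is \eqref{eq:model} with $\kappa=\infty$. For $\eta=0$ the recovered are not vaccinated, and it is the model of \cite{AMV}.

\begin{assumption}[Parameters and states]\label{asm}
Throughout, $\beta,\gamma,\rho,\omega>0$, $\theta,\mu\ge0$, $\sigma\in[0,1)$, $\alpha\in[0,1]$, $\eta\in\{0,1\}$, and $\kappa\in(0,\infty]$, with $\kappa=\infty$ for \eqref{eq:const}. Initial states lie in
\[
\mathcal S=\{(S,I,R,V)\ge0:\ S+I+R+V=1,\ V\le\kappa\}.
\]
\end{assumption}

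The vector field points out of $\mathcal S$ on none of its faces, so this compact set is positively invariant. Stability is understood relative to $\mathcal S$. An equilibrium with $I>0$ is called an endemic equilibrium point (EEP).

For \eqref{eq:model}, put $k=\rho/\kappa\ge0$ and define the functions of $V$
\[
\phi=\rho-kV,\qquad a=\omega+\phi,\qquad b=\phi+\sigma\beta V,\qquad h=\phi\,(1-V)-\theta V.
\]
Then $\dot V=h-bI$. On $[0,\min\{1,\kappa\}]$ the function $h$ decreases strictly from $\rho$ to a nonpositive value, so it has exactly one zero $V_0$ there. A subscript $0$ on these functions denotes evaluation at $V_0$. The DFE is $(1-V_0,0,0,V_0)$, and the vaccinated reproduction number is
\[
\Rk=(1-\eps V_0)\beta/\gamma .
\]
For \eqref{eq:const}, the DFE has the same form with $V_0=(\rho+\alpha\mu)/(\rho+\theta+\mu)$, and the reproduction number is $\mathcal R_v=(1-\eps V_0)\beta/(\gamma+\mu)$.

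A trajectory is \emph{complete} if it lies in $\mathcal S$ for all $t\in\mathbb R$. The union $\cA$ of the complete trajectories is the global attractor. It is compact and contains all limit sets, and the DFE is GAS if and only if $\cA$ consists of the DFE alone. We write $\cA^+=\cA\cap\{I>0\}$.

\begin{lemma}[Complete trajectories]\label{lem:complete}
In both models, the DFE is the only point of $\cA\setminus\cA^+$. In \eqref{eq:model}, $V=V_0$ on $\cA$ if $\sigma=\theta=0$, and $V<V_0$ on $\cA^+$ otherwise.
\end{lemma}
\begin{proof}
On the invariant plane $I=0$, system \eqref{eq:const} is affine with eigenvalues $-(\omega+\eta\rho+\mu)$ and $-(\rho+\theta+\mu)$. System \eqref{eq:model} gives $\dot R\le-\omega R$ and $\dot V=h(V)$ there. In either case only the DFE remains in $\mathcal S$ in backward time.

In \eqref{eq:model} we have $\dot V\le h(V)$, so a state with $V>V_0$ leaves $\mathcal S$ in backward time. If $(\sigma,\theta)\ne(0,0)$, then $b_0>0$. A point of $\cA^+$ with $V=V_0$ would then have $\dot V<0$, and hence $V>V_0$ just before, which is impossible.

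If $\sigma=\theta=0$, then $V$ is nondecreasing. On the $\alpha$-limit set of a complete trajectory, $V$ therefore equals a constant $V_-$, and $\phi(V_-)(S+R)=0$. If $V_-<V_0$, then $S=R=0$ on this invariant set. Thus $\gamma I=\dot R=0$ and $V_-=1$, a contradiction. Hence $V\equiv V_0$.
\end{proof}

\section{Stability Analysis}

We first locate the equilibria of \eqref{eq:model}. We then give a convergence principle and apply it three times. For \eqref{eq:model}, a prime denotes $d/dV$.

Let $x=S+\sigma V-\gamma/\beta=1-I-R-\eps V-\gamma/\beta$. Differentiating the second expression and eliminating $R$ turns \eqref{eq:model} into
\begin{equation}\label{eq:x}
\dot I=\beta Ix,\qquad \dot x=-(\beta I+a)x+H-MI,\qquad \dot V=h-bI,
\end{equation}
where
\[
H=a(1-\eps V-\gamma/\beta)-\eps h,\qquad M=\gamma+a-\eps b=\sigma b+\omega+\gamma-\sigma\beta V.
\]
Both functions are affine, with $H'=k(\gamma/\beta-\sigma)-\eps(\omega-\theta)$ and $M'=-\sigma(k+\eps\beta)$. Put
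\[
m_0=-h'(V_0)=\phi_0+\theta+k(1-V_0),\qquad d=a_0-m_0=\omega-\theta-k(1-V_0).
\]
Since $a'=-k$ and $h''=2k$, the function $a^2+ah'+kh$ is constant, with value $a_0d$. Consequently,
\begin{equation}\label{eq:H}
(H/a)'=-\eps a_0d/a^2,\qquad H(V_0)=a_0\gamma(\Rk-1)/\beta .
\end{equation}
Since $1-\eps V_0\ge\sigma$, we also have
\begin{equation}\label{eq:M}
\Rk\le1\quad\Longrightarrow\quad \gamma\ge\sigma\beta\ \text{ and }\ M\ge\sigma b+\omega .
\end{equation}
Finally, on $[0,V_0)$ define
\[
Z=\frac hb>0,\qquad g=\frac{H-MZ}{a}=1-\eps V-\Bigl(1+\frac\gamma a\Bigr)Z-\frac\gamma\beta .
\]
The function $g$ has the sign of $abg=bH-Mh$, a polynomial of degree at most three.

\begin{proposition}[Existence of EEPs]\label{prop:eep}
System \eqref{eq:model} has finitely many EEPs. It has none if and only if $\Rk\le1$ and $g<0$ on $[0,V_0)$.
\end{proposition}
\begin{proof}
Let $(\sigma,\theta)\ne(0,0)$. By Lemma~\ref{lem:complete} and \eqref{eq:x}, an EEP has $V<V_0$, $x=0$, $I=Z(V)$, and $g(V)=0$. Conversely, each zero of $g$ gives such a point. It is admissible because $R=\gamma I/a>0$ and $S=(\omega R+\theta V)/(\beta I+\phi)>0$. The claims follow from $g(0)<0$ and $g(V_0^-)=\gamma(\Rk-1)/\beta$.

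If $\sigma=\theta=0$, then $Z=1-V$ and $g<0$. An EEP must have $V=V_0=\kappa$, $S=\gamma/\beta$, and $(1+\gamma/\omega)I=1-V_0-\gamma/\beta$. It exists exactly when $\Rk>1$.
\end{proof}

\begin{definition}[Dissipation]
Let $K\subset\cA^+$ be compact and invariant, and let $f_1,f_2$ be continuous on $K$. We write $f_1\lesssim f_2$ if there is a continuous $L:K\to\mathbb R$ such that
\[
\int_0^t(f_1-f_2)\,ds\le L|_{\text{time }0}-L|_{\text{time }t}\qquad(t\ge0)
\]
along every trajectory in $K$. We write $f_1\simeq f_2$ if also $f_2\lesssim f_1$. A \emph{dissipation} on $K$ is a continuous $D\ge0$ with $D\lesssim0$ that vanishes throughout a time interval only along equilibria.
\end{definition}

These relations can be added, and the time derivative of a $C^1$ function of the state is $\simeq0$.

\begin{lemma}[Convergence principle]\label{lem:conv}
Suppose that \eqref{eq:model} or \eqref{eq:const} has finitely many equilibria, and that every nonempty compact invariant $K\subset\cA^+$ carries a dissipation. Then every trajectory converges to an equilibrium. If there is no EEP, the DFE is GAS.
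\end{lemma}
\begin{proof}
We first claim that, for a small closed ball $U$ around the DFE, at least one of the following holds:
\begin{itemize}
\item[(F)] no trajectory in $\cA^+$ stays in $U$ for all $t\ge0$;
\item[(B)] no trajectory in $\cA^+$ stays in $U$ for all $t\le0$.
\end{itemize}
If the growth rate $\dot I/I$ is positive at the DFE, then (F) holds. If it is negative, then (B) holds.

Suppose that it is zero, and that both eigenvalues within the plane $I=0$ are negative. A local center manifold is then a curve parametrized by $I$. Solutions that stay in $U$ for $t\le0$ lie on this curve. Solutions that stay in $U$ for $t\ge0$ approach a solution on it at a fixed exponential rate \cite{Vdb}. In the latter case, if $I>0$, then the solution on the curve also has $I>0$, because $|\dot I/I|$ is smaller than that rate in $U$. The half-curve $I>0$ contains no equilibrium near the DFE. The motion on it is therefore either outward, giving (F), or inward, giving (B).

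For \eqref{eq:model} the eigenvalues within $I=0$ are $-a_0$ and $-m_0$. The only remaining case is thus $m_0=0$ and $\Rk=1$, that is, $\theta=0$, $\kappa=1$, and $\sigma\beta=\gamma$. Put $u=1-V\ge I+R$. Then $x=\eps u-I-R$, $\dot u=\gamma I+O(u^2)$, and $\dot R=\gamma I-\omega R+O(u^2)$. The function
\[
Y=\beta^{-1}\ln I+(\gamma^{-1}+\omega^{-1})u-\omega^{-1}R
\]
satisfies $\dot Y=\eps u+O(u^2)\ge\eps I/2$ in $U$. Along a trajectory of $\cA^+$ staying in $U$, $Y$ would increase, $I$ would be bounded away from zero, and $Y$ would tend to infinity. But $Y$ is bounded above, so (F) holds. This proves the claim.

Let $\Omega$ be the $\omega$-limit set of a trajectory, or the $\alpha$-limit set of a complete one. Suppose that $\Omega$ contains the DFE and another point, and shrink $U$ to exclude that point. We argue as in the Butler--McGehee lemma \cite{SW}. The trajectory makes infinitely many visits to $U$ that come ever closer to the DFE, and their durations tend to infinity. Limits of the entry points and of the exit points lie in $\cA\cap\partial U\subset\cA^+$, and violate (F) and (B) respectively. Hence $\Omega$ is either the DFE or a compact invariant subset of $\cA^+$.

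In the second case, the function $L$ associated with a dissipation on $\Omega$ decreases strictly along nonconstant trajectories. Limit sets are connected and internally chain transitive. An internally chain transitive set with a strict Lyapunov function and finitely many equilibria consists of equilibria \cite[Sec.~5 and Prop.~6.4]{Ben}. So $\Omega$ is a single equilibrium.

If there is no EEP, a trajectory in $\cA^+$ would tend to the DFE in both time directions, contradicting the claim. Thus $\cA^+$ is empty.
\end{proof}

\begin{lemma}[Regimes of monotone decay]\label{lem:easy}
In \eqref{eq:model}, let $\Rk\le1$, and suppose that $\sigma=\theta=0$ or $d\le0$. Then $-x$ is a dissipation on every compact invariant $K\subset\cA^+$.
\end{lemma}
\begin{proof}
Since $\beta x=\frac{d}{dt}\ln I\simeq0$, it suffices to show that $x<0$ on $\cA^+$. If $\sigma=\theta=0$, then $V=V_0$, so $x\le-I-R$. If $d\le0$, then $H\le0$ on $[0,V_0]$ by \eqref{eq:H}, and $M>0$ by \eqref{eq:M}. Variation of constants in \eqref{eq:x}, starting from $t=-\infty$, gives $x<0$.
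\end{proof}

In the remaining regime we use the fact that $V$ always moves toward the level at which $Z(V)=I$.

\begin{lemma}[Integration by parts]\label{lem:area}
In \eqref{eq:model}, let $(\sigma,\theta)\ne(0,0)$ and $d>0$. Put $e=I-Z(V)$, $z=-Z'$, and $B=bz$. On $[0,V_0)$,
\begin{equation}\label{eq:ineq}
Z\le1-V,\qquad k(1-V)\le a,\qquad B=\phi+\theta+\sigma\beta Z+k(1-V-Z)\ge\phi,\qquad kZ\le\frac{a\phi}{b}\le az .
\end{equation}
Let $K\subset\cA^+$ be compact and invariant, and let $f(V)$ and $T(\xi,V)$ be smooth for $\xi>0$ and $0\le V<V_0$. Then $f(V)e\simeq0$ and
\begin{equation}\label{eq:area}
T(I,V)\,x\simeq\frac{be}{\beta}\int_{Z}^{I}T_V(\xi,V)\,\frac{d\xi}{\xi}.
\end{equation}
The right-hand side is nonnegative if $T_V\ge0$ for $0<\xi\le1-V$.
\end{lemma}
\begin{proof}
The first inequality follows from $h\le\phi(1-V)$ and $\phi\le b$. The second follows from $k(1-V_0)<\omega$ and $k(V_0-V)\le\phi$. Differentiating $bZ=h$ gives $B=b'Z-h'$, which is the stated formula. Lastly, $kbZ=kh\le a\phi\le aB$.

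On $K$ we have $V<V_0$ and $\dot V=-be$, so $f(V)e$ is a time derivative. Moreover,
\[
\frac{d}{dt}\int_Z^IT(\xi,V)\frac{d\xi}{\xi}=\beta T(I,V)x-be\int_Z^IT_V\frac{d\xi}{\xi}+\frac{bZ'\,T(Z,V)}{Z}\,e,
\]
and the last term is $\simeq0$. The integration variable lies between $Z$ and $I$, both of which are in $(0,1-V]$.
\end{proof}

\begin{theorem}[DFE GAS conditions for an imperfect vaccine]\label{thm:gas}
Under Assumption~\ref{asm}, the following are equivalent for \eqref{eq:model}:
\begin{enumerate}
\item[(i)] the DFE is GAS;
\item[(ii)] there is no EEP;
\item[(iii)] $\Rk\le1$, and for all $V\in[0,V_0)$,
\[
\frac\beta\gamma\left[1-(1-\sigma)V-\Bigl(1+\frac{\gamma}{\omega+\phi(V)}\Bigr)\frac{\phi(V)(1-V)-\theta V}{\phi(V)+\sigma\beta V}\right]<1 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (i) implies (ii), and (ii) is equivalent to (iii) by Proposition~\ref{prop:eep}. Assume (iii). By Lemmas~\ref{lem:conv} and~\ref{lem:easy}, it suffices to find a dissipation in the setting of Lemma~\ref{lem:area}. Since $H-MI=ag-Me$,
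\[
\frac{d}{dt}\frac xa=g-\frac Ma\,e-\Theta(I,V)x,\qquad \Theta(\xi,V)=\frac{\beta\xi+a}{a}-\frac{k(h-b\xi)}{a^2}.
\]
Hence $g\simeq\Theta x$. Let $n=1-V-\xi\ge0$. Then $b'\xi-h'\ge\phi+kn$ and $h-b\xi\le\phi n$, so
\[
\Theta_V=\frac{k}{a^3}\bigl[a(\beta\xi+b'\xi-h')-2k(h-b\xi)\bigr]\ge\frac{k}{a^3}\bigl[a(\phi+kn)-2\phi kn\bigr]\ge0,
\]
because $\phi\le a$ and $kn\le a$. By \eqref{eq:area}, $-g\lesssim0$. Since $-g>0$, it is a dissipation.
\end{proof}

The next result determines when the reproduction number alone still decides eradication.

\begin{corollary}[Validity of the classical threshold]\label{cor}
If $\sigma=0$, then for every $\theta\ge0$ the DFE of \eqref{eq:model} is GAS if and only if $\Rk\le1$. If $\sigma>0$ and all parameters except $\beta$ are fixed, this equivalence holds for every $\beta$ if and only if
\begin{equation}\label{eq:fwd}
\eps a_0\Bigl(\phi_0+\frac{\sigma\gamma V_0}{1-\eps V_0}\Bigr)\le(\gamma+a_0)m_0 .
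\end{equation}
\end{corollary}
\begin{proof}
Put $u=V_0-V>0$, so that $h=u(m_0+ku)\ge u\phi$. If $\sigma=0$, then $Z\ge u$ and $g<\gamma(\Rk-1)/\beta$. This proves the first claim.

Let $\sigma>0$. Since $g$ increases with $\beta$, we must decide whether $g<0$ at the value of $\beta$ for which $\Rk=1$. There $H=\eps du$ by \eqref{eq:H}, so $abg=uF(u)$ with $F=\eps db-M(m_0+ku)$. Condition \eqref{eq:fwd} says that $F(0)\le0$, and it is necessary by continuity. If $d\le0$, then $F<0$ for $u>0$. If $d>0$, then $M\ge\omega\ge d$ gives
\[
\frac{dF}{du}=\eps d(k-\sigma\beta)-kM-\sigma(k+\eps\beta)(m_0+ku)<0.
\]
So \eqref{eq:fwd} is also sufficient.
\end{proof}

\begin{remark}
For $\sigma=\theta=0$ we have $V_0=\min\{1,\kappa\}$, and Corollary~\ref{cor} is Theorem~1 of \cite{LGP}.
\end{remark}

When EEPs exist below the threshold, eradication is not guaranteed. The epidemic nevertheless settles.

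\begin{theorem}[Convergence at and below the threshold]\label{thm:sub}
Under Assumption~\ref{asm}, if $\Rk\le1$, then every trajectory of \eqref{eq:model} converges to an equilibrium.
\end{theorem}
\begin{proof}
Again it suffices to find a dissipation in the setting of Lemma~\ref{lem:area}. For $0<\xi\le1-V$, put
\[
y=\xi-Z,\qquad \tau=ky/a,\qquad N=y/a,\qquad T=(\beta\xi+a)N+byN_V .
\]
From \eqref{eq:x},
\begin{align*}
\frac{d}{dt}\frac{x^2}{2a}&=-\Bigl(\frac{\beta I+a}{a}-\frac{k\dot V}{2a^2}\Bigr)x^2+\frac{H-MI}{a}\,x,\\
\frac{d}{dt}\frac{ex}{a}&=\frac{\beta I}{a}x^2-T(I,V)x-\frac Ma e^2+ge .
\end{align*}
Add $\eps$ times the second identity to the first, and apply Lemma~\ref{lem:area}. This gives $D\simeq0$, where
\begin{gather*}
D=\Bigl(1+\frac{\sigma\beta I}{a}-\frac{k\dot V}{2a^2}\Bigr)x^2+\frac{be}{\beta}\int_Z^I\Phi(\xi,V)\frac{d\xi}{\xi},\\
\Phi=\eps T_V-(H/a)'+(M/a)'\xi+\frac{\eps\beta M}{ab}\,\xi .
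\end{gather*}
The coefficient of $x^2$ is at least $1/2$, since $k\dot V\le kh\le a^2$. It remains to show that $\Phi>0$. Then $D\ge0$, and $D$ vanishes only where $x=e=0$. If this holds on a time interval, then $I$, $V$, and $x$ are constant there.

By \eqref{eq:M}, $M>\sigma b$ and $M-\sigma a=\gamma-\eps\sigma\beta V+\eps\omega\ge\eps\omega$. Also $(M/a)'=-\eps\sigma\beta/a+k(M-\sigma a)/a^2$. Together with \eqref{eq:H}, these yield
\begin{equation}\label{eq:Phi}
\frac{a\Phi}{\eps}>aT_V+\frac{a_0d}{a}+\frac{k\omega\xi}{a}.
\end{equation}
To compute $T_V$, we use
\[
N_V=\frac{z+\tau}{a},\quad \tau_V=\frac{k(z+\tau)}{a},\quad (by)_V=B+b'y,\quad bz'=-2k-2b'z,\quad b'y=\sigma\beta y-a\tau .
\]
The fourth relation comes from differentiating $bZ=h$ twice. We obtain
\begin{align}
aT_V&=z(\beta\xi+a+B-b'y)+\tau(\beta\xi+3B+b'y-2a)+2b\tau^2\nonumber\\
&=\beta\bigl[z(\eps\xi+\sigma Z)+\tau(\xi+\sigma y)\bigr]+az(1+\tau)+b(z+\tau)(z+2\tau)-a\tau(2+\tau).\label{eq:TV}
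\end{align}

Suppose that $y\le0$. Then $|\tau|\le kZ/a$, so \eqref{eq:ineq} gives $|\tau|\le\min\{1,z\}$ and $b|\tau|\le a$. The square bracket in \eqref{eq:TV} is at least $(z+\tau)\xi\ge0$, and the second term is nonnegative. The third term is at least $-b\tau^2/4\ge-a|\tau|/4$, and the fourth is at least $a|\tau|$. Hence $T_V\ge0$ and $\Phi>0$.

Suppose that $y>0$. Then $0\le a\tau\le k(1-V-Z)\le\min\{a,B\}$, so \eqref{eq:TV} gives $aT_V\ge\tau(az+2B-2a)$. By \eqref{eq:ineq},
\[
az+B\ge\phi+\theta+k(1-V)=2a-a_0-d,\qquad B+\omega\ge a .
\]
Since $k\xi/a\ge\tau$ and $\tau\le1$, the right-hand side of \eqref{eq:Phi} is at least
\[
\tau\Bigl(a-a_0-d+\frac{a_0d}{a}\Bigr)=\tau(a-a_0)\Bigl(1-\frac da\Bigr)\ge0 .
\]
Thus $\Phi>0$ in this case too.
\end{proof}

We now turn to constant vaccination rates, where no bound on the reproduction number is needed. The following lemma rests on the sandwich argument familiar from the Hahn--Banach theorem.

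\begin{lemma}[Two-point condition]\label{lem:two}
Let $\chi$, $q$, and $w\ge0$ be continuous on a compact interval $J\subset(0,\infty)$, with
\[
(\chi(A_1)-\chi(A_2))(q(A_1)-q(A_2))\le(w(A_1)+w(A_2))^2\qquad(A_1,A_2\in J).
\]
Let $A$ and $Q$ be smooth functions of the state with $A\in J$ and $\dot Q=A(q(A)-Q)$ on a compact invariant set $K\subset\cA^+$. Then $\chi(A)\dot Q\lesssim Aw(A)^2$.
\end{lemma}
\begin{proof}
Let subscripts denote evaluation at $A_1$ and $A_2$. If $q_1>Q>q_2$, the Cauchy--Schwarz inequality gives
\[
\chi_1-\chi_2\le\frac{(w_1+w_2)^2}{q_1-q_2}\le\frac{w_1^2}{q_1-Q}+\frac{w_2^2}{Q-q_2}.
\]
Define the bounded, lower semicontinuous function
\[
\Gamma(Q)=\max\Bigl\{\min_J\chi,\ \sup_{A\in J:\,q(A)>Q}\Bigl[\chi(A)-\frac{w(A)^2}{q(A)-Q}\Bigr]\Bigr\}.
\]
Then $(\chi(A)-\Gamma(Q))(q(A)-Q)\le w(A)^2$ for all $A$ and $Q$. This holds by definition when $q(A)>Q$, and by the first display when $q(A)<Q$. So $\chi\dot Q\le Aw^2+\Gamma(Q)\dot Q$. The last term integrates in time to the increment of the Lipschitz function $\int_0^Q\Gamma$.
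\end{proof}

\begin{theorem}[Convergence without hesitancy]\label{thm:const}
Under Assumption~\ref{asm}, every trajectory of \eqref{eq:const} converges to an equilibrium. The DFE is GAS if and only if there is no EEP. If $\mathcal R_v>1$, there is a unique EEP, and it attracts every trajectory with $I(0)>0$. In particular, these statements hold for \eqref{eq:model} with $\kappa=\infty$.
\end{theorem}
\begin{proof}
In this proof, $a=\omega+\eta\rho+\mu$ and $m=\rho+\theta+\mu$ are constants. Put
\[
P=aR/\gamma,\qquad e=I-P,\qquad A=\beta P+m,\qquad W=\beta S+\theta .
\]
Eliminating $V$ gives $\dot A=a\beta e$ and $\dot W=-(\beta I+m)W+\Lambda(A)$, where
\[
\Lambda(A)=\beta\bigl[(1-\alpha)\mu+\theta(1-R)+\omega R\bigr]+m\theta=\Lambda_0+\Lambda_1A,\qquad \Lambda_1=(\omega-\theta)\gamma/a .
\]
In particular, $f(A)e\simeq0$ for continuous $f$. The growth rate $p=\dot I/I$ is
\begin{equation}\label{eq:p}
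p=\eps\Bigl(W-\frac\Lambda A\Bigr)-\sigma\beta e+G(A),\qquad G(A)=\eps\Bigl(\frac{\Lambda}{A}-\theta\Bigr)+\sigma\beta(1-P-R)-\gamma-\mu .
\end{equation}
Distinct EEPs give distinct zeros of $G$ in $(m,\infty)$, and $G(m)=(\gamma+\mu)(\mathcal R_v-1)$.

The function $G$ is negative for large $A$. This is clear if $\sigma>0$. If $\sigma=0$, it follows from $\Lambda_1\le\gamma$ and the fact that $\Lambda_0<0$ when $\theta=\mu=0$. Since $AG(A)$ is a concave polynomial of degree at most two, there are at most two EEPs, and at most one if $\mathcal R_v>1$. In the latter case no trajectory with $I>0$ can converge to the DFE. By Lemma~\ref{lem:conv}, it therefore suffices to find a dissipation on a nonempty compact invariant $K\subset\cA^+$.

On $K$, the equations give successively $R>0$, $S>0$, and $V>0$. Let $J=[\min_KA,\max_KA]$ and
\[
\psi=\exp(-A/a),\qquad Q=W/\psi,\qquad q=\Lambda/(A\psi).
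\]
Then $\dot\psi=-\beta e\psi$ and $\dot Q=A(q-Q)$. Hence $\beta eW=-\dot\psi Q\simeq\psi\dot Q$ and $W-\Lambda/A=-\psi\dot Q/A$. By \eqref{eq:p},
\begin{equation}\label{eq:ep}
\beta ep\simeq\eps\psi\dot Q-\sigma\beta^2e^2 .
\end{equation}
Note also that a trajectory in $K$ on which $R$ is constant over a time interval is an equilibrium. Indeed, $I=P$ is then constant, so $p=0$ and $W$ is constant.

\emph{Case 1: $\Lambda_0\le0$.} On $J$, the function $\Lambda/A$ is positive and nondecreasing. So $q$ increases while $\psi$ decreases. Lemma~\ref{lem:two} with $\chi=\psi$ and $w=0$ gives $\psi\dot Q\lesssim0$, and thus $ep\lesssim0$. Since
\[
\frac{d}{dt}\bigl(I-P-P\ln(I/P)\bigr)=ep-ae\ln(I/P),
\]
the function $e\ln(I/P)$ is a dissipation.

\emph{Case 2: $\Lambda_0>0$, and $\theta\le\omega$ or $m\ge\gamma$.} Now $G$ is strictly decreasing. Let $A^*$ be its zero in $(m,\infty)$ if $G(m)>0$, and let $A^*=m$ otherwise. Put $I^*=(A^*-m)/\beta$ and $\chi=\psi A^*/A$. For $A\in J$,
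\[
(A-A^*)G(A)\le(A-A^*)(G(A)-G(A^*))\le-\eps D,\qquad D:=\frac{\Lambda_0(A-A^*)^2}{AA^*}.
\]
The function $(I-I^*)p$ is the derivative of $I-I^*\ln I$, and $\beta(I-I^*)=\beta e+A-A^*$. So \eqref{eq:p} and \eqref{eq:ep} give
\begin{equation}\label{eq:case2}
0\simeq\eps\chi\dot Q-\sigma\beta^2e^2+(A-A^*)G\le\eps(\chi\dot Q-D).
\end{equation}
Let $\Delta$ denote the difference of the values at $A_1$ and $A_2$. Expanding both sides shows that
\[
\Delta\chi\,\Delta q=A^*\Lambda_0\bigl(\Delta(1/A)\bigr)^2+\frac{A^*}{A_1A_2}\,\Delta\psi\,\Delta(\Lambda/\psi).
\]
The derivative of $\Lambda/\psi$ has the sign of $\Lambda+(\omega-\theta)\gamma$. This is positive on $J$, because $\Lambda>m\theta$ there and $\theta\le\omega$ or $m\ge\gamma$. The derivative of $\psi$ is negative. By compactness, there is $\vartheta\in(0,1)$ with $\Delta\chi\,\Delta q\le\vartheta A^*\Lambda_0(\Delta(1/A))^2$ on $J\times J$. Lemma~\ref{lem:two}, with $w=\sqrt{\vartheta A^*\Lambda_0}\,|1/A-1/A^*|$, gives $\chi\dot Q\lesssim\vartheta D$. By \eqref{eq:case2}, $D$ is a dissipation.

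\emph{Case 3: $\nu:=\theta-\omega>0$ and $m<\gamma$.} Here $\Lambda_1<0$, so $\dot W<-mW+\Lambda(m)$, and $W<\Lambda(m)/m$ on $K$. If $G(m)\le0$, then
\[
p=\eps(W-\Lambda(m)/m)-\sigma\beta(I+R)+G(m)<0,
\]
and $-p$ is a dissipation.

Otherwise $G$ has a zero in $(m,\infty)$, which gives an equilibrium with $I^*,R^*>0$. Solving the linear equations $\dot S=\dot V=0$ shows that $S^*,V^*>0$. Let $s,i,r,v$ be the deviations of $S,I,R,V$ from this equilibrium. Then
\begin{equation}\label{eq:ip}
0\simeq ip=\beta is+\sigma\beta iv=-\beta i(i+r+\eps v).
\end{equation}
Eliminating $R$ gives $\dot s=-(\beta S+\omega)i-Cs+\nu v$, with $C=\beta I^*+\rho+\mu+\omega$. Put
\[
\xi=\frac{s}{S^*}>-1,\quad \zeta=\frac{v}{V^*}>-1,\quad c=\frac{\omega}{\beta S^*},\quad f_1=\nu V^*,\quad f_2=\rho S^*,
\]
and $E=CS^*-f_1$. The equilibrium equation for $S$ says that $E=(1-\alpha)\mu+\omega(1-I^*)>0$. Multiplying the equation for $\dot s$ by $\beta s/(\beta S+\omega)$ yields
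\[
\beta is\simeq\Psi_1:=\frac{f_1\xi(\zeta-\xi)-E\xi^2}{1+\xi+c}.
\]

\emph{Case 3a: $\eta=0$.} Here $\dot v=-\sigma\beta Vi-(\sigma\beta I^*+\theta+\mu)v+\rho s$, and $(\sigma\beta I^*+\theta+\mu)V^*=f_2+\alpha\mu$. Multiplying by $v/V$ yields
\[
\sigma\beta iv\simeq\Psi_2:=\frac{f_2\zeta(\xi-\zeta)-\alpha\mu\zeta^2}{1+\zeta}.
\]
We have $f_2+\alpha\mu>f_1$ and $E+f_1>f_2$. We also have $E>cf_2$, since $\beta(1-I^*)\ge\beta(S^*+\sigma V^*)\ge\gamma>\rho$. We claim that $\Psi_1+\Psi_2<0$ unless $\xi=\zeta=0$. This is immediate if $\xi\zeta\le0$. Let $\xi\zeta>0$ and $\delta=|\xi-\zeta|$.

If $|\xi|\le|\zeta|$, then $|\xi|/(1+\xi+c)\le|\zeta|/(1+\zeta)$ and $\delta\le|\zeta|$. Hence
\[
\Psi_1+\Psi_2<(f_1-f_2-\alpha\mu)\frac{|\zeta|\delta}{1+\zeta}\le0 .
\]
If $|\zeta|<|\xi|$, it suffices to show that
\[
X:=f_2|\zeta|\delta\,\frac{1+\xi+c}{1+\zeta}<f_1|\xi|\delta+E\xi^2 .
\]
For $0<\zeta<\xi$, we use $\zeta(1+\xi)/(1+\zeta)\le\xi$ to get
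\[
X\le f_2\xi\delta+cf_2\zeta\delta\le f_1\xi\delta+E(\xi^2-\zeta^2).
\]
For $\xi<\zeta<0$, we use $1+\xi\le1+\zeta$ and $\delta/(1+\zeta)\le|\xi|$ to get
\[
X\le f_2|\zeta|\delta+cf_2|\zeta||\xi|\le f_1|\xi|\delta+E(\xi^2-\delta^2).
\]
This proves the claim. If $s=v=0$ on a time interval, then $\dot s=0$ forces $i=0$. By \eqref{eq:ip}, $-\Psi_1-\Psi_2$ is a dissipation.

\emph{Case 3b: $\eta=1$.} Here $\dot v=-bi-B^*v$, where $b=\rho+\sigma\beta V$ and $B^*=m+\sigma\beta I^*>\nu$. The equilibrium equation for $V$ gives $B^*V^*\ge\rho(1-I^*)$.

Suppose that $\sigma\beta(1-I^*)>\nu$. The maximum of $\xi(\zeta-\xi)/(1+\xi)$ over $\xi>-1$ is $(\sqrt{1+\zeta}-1)^2$. Hence $\Psi_1\le\nu(\sqrt V-\sqrt{V^*})^2\le\nu v^2/(V+V^*)$. Since $iv\simeq-B^*v^2/b$, relation \eqref{eq:ip} gives
\[
\Bigl(\frac{\sigma\beta B^*}{b}-\frac{\nu}{V+V^*}\Bigr)v^2\lesssim0 .
\]
The coefficient is positive, because $B^*>\nu$ and $\sigma\beta B^*V^*>\nu\rho$. If $v=0$ on a time interval, then $i=0$, so $p=0$ and $s=0$. The left-hand side is therefore a dissipation.

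Suppose instead that $\sigma\beta(1-I^*)\le\nu$. Then $b\le\rho+\sigma\beta<B^*$. So $j=-B^*v/b$ is a function of $V$ with $|j|\ge|v|$. Since $i-j=-\dot v/b$,
\[
i(i+\eps v)\simeq(i-j)^2+j(j+\eps v)\ge0 .
\]
Also $ir\simeq ar^2/\gamma$, because $\dot r=\gamma i-ar$. By \eqref{eq:ip}, $r^2$ is a dissipation. The cases above are exhaustive.
\end{proof}

\section{Examples}

This section shows by exact calculation that the conditions in Theorems~\ref{thm:gas} and~\ref{thm:sub} are needed.

Take $\beta=3$, $\gamma=\omega=\kappa=1$, $\rho=1/10$, $\sigma=1/4$, and $\theta=0$. Then $V_0=1$ and $\Rk=3/4$, while $g(1/2)=7/24-41/357>0$. Since $g(0)$ and $g(1^-)$ are negative, there are at least two EEPs. The DFE is not GAS, although $\Rk<1$. By Theorem~\ref{thm:sub}, every trajectory still converges.

Above the threshold, convergence itself can be lost.

\begin{proposition}[Failure of convergence under hesitancy]\label{prop:osc}
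For every $r>1$, there are parameters with $\kappa=1/2$, $\sigma>0$, $\theta=0$, and $\Rk=r$ for which Lebesgue-almost every trajectory of \eqref{eq:model} in $\mathcal S$ fails to converge.
\end{proposition}
\begin{proof}
Take $\kappa=\rho=1/2$, $\theta=0$, $\sigma=1/(2r)$, and $\gamma=\sigma(1+\sigma)\beta$. Then $k=1$, $V_0=1/2$, and $\Rk=r$, so the DFE has a positive eigenvalue. We will choose $\omega$ small and then $\beta\ge1$ large.

Consider any EEP. Put $\lambda=\beta I$ and $B=b'I-h'$, so that $0<B\le\lambda+\phi+1$. The characteristic polynomial of the linearization of \eqref{eq:x} is
\[
s(s+\lambda+a)(s+B)+\lambda M(s+B)+\lambda b(H'-M'I)=s^3+c_2s^2+c_1s+c_0 .
\]
By the Routh--Hurwitz criterion, it has a root with positive real part if the following quantity is negative:
\begin{equation}\label{eq:RH}
c_1c_2-c_0=B(\lambda+a)(\lambda+a+B)+\lambda\bigl[(\lambda+a)M-b(H'-M'I)\bigr].
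\end{equation}
At the EEP, $S=\gamma/\beta-\sigma V\ge\sigma/2$ and $(\lambda+\phi)S=\omega R\le\omega$. Hence $\lambda+a\le3\omega/\sigma$. For small $\omega$ this gives $V=1/2-\phi\ge1/4$, $b\ge\sigma\beta/4$, and $M\le2\beta$. Moreover, $H'-M'I\ge\sigma^2-\omega>0$. The square bracket in \eqref{eq:RH} is therefore at most
\[
\beta\bigl[6\omega/\sigma-\sigma(\sigma^2-\omega)/4\bigr].
\]
Fix $\omega$ so small that this is a negative multiple of $\beta$, and let $\beta\to\infty$. The first term of \eqref{eq:RH} stays bounded. Furthermore, $\lambda$ stays bounded away from zero, since
\[
\sigma(1+\sigma)\lambda=\gamma I\ge\omega R\ge\omega\bigl[(r-1)\sigma(1+\sigma)-\lambda/\beta\bigr].
\]
These bounds are uniform over the EEPs. So for large $\beta$, each of the finitely many equilibria has an eigenvalue with positive real part. A trajectory converging to such an equilibrium eventually lies in its local center-stable manifold, which has dimension at most two \cite{Vdb}. The corresponding initial states form a null set in the three-dimensional set $\mathcal S$.
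\end{proof}

\begin{remark}
If $\kappa$ is replaced by $\infty$ in this example, every trajectory converges by Theorem~\ref{thm:const}. Within \eqref{eq:model}, hesitancy is thus necessary for an epidemic that never settles.
\end{remark}

\section{Conclusion and Future Work}

We have extended the eradication theorem of \cite{LGP} to leaky and waning vaccines. Under Assumption~\ref{asm}, the DFE is GAS exactly when there is no EEP, and this is decided by $\Rk$ and the sign of a polynomial of degree at most three. Every trajectory converges if $\Rk\le1$ or $\kappa=\infty$, whereas for finite $\kappa$ convergence can fail at any $\Rk>1$. Under the same assumption, every trajectory of the model of \cite{AMV} converges.

Two questions remain open here. For finite $\kappa$ and $\Rk>1$, we have not characterized the parameters that give convergence, nor described the attractor in Proposition~\ref{prop:osc}. Our proofs also use the fact that there is only one infected compartment, so they do not cover networked models such as those of \cite{LLSP,AV}.

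\end{document}
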